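# A Counterexample and a Short Corrected Proof for the Convergence of Model-Based Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence guarantee for model-based policy gradient of Abachi, Ghavamzadeh and Farahmand (2020). We show that the guarantee is false as stated, so it has no proof at full strength. It fails in a two-state problem with a perfect model and zero policy approximation error. The cause is a change of measure applied to a function that takes both signs. We identify the missing term, show that its coefficient cannot be reduced, and prove the corrected guarantee for the same algorithm and step-size. The proof consists of one identity, one inequality for a projected step, and one telescoping sum.

## 1 Introduction

A model-based policy gradient (MBPG) method improves a policy using gradients computed in a learned model. Abachi, Ghavamzadeh and Farahmand (2020), henceforth AGF, propose training the model to make these gradients accurate. Their main theoretical result, AGF Theorem 4, bounds the loss relative to the best policy in the class by three terms: a policy approximation error (PAE), the gradient error of the model, and an optimization error of order $T^{-1/2}$.

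Guarantees of this kind go back to Kakade and Langford (2002). Scherrer and Geist (2013), Agarwal et al. (2019), and Bhandari and Russo (2024) control the loss at an approximately stationary policy by how well the class imitates the *greedy* policy. The greedy advantage is nonnegative, so its expectations under two state distributions can be compared through a density ratio. AGF replace the greedy policy by the best policy in the class, whose advantage may be negative in some states. The comparison then breaks down.

Our first contribution is a counterexample to AGF Theorem 4 (Theorem 1). It adapts Example 1 of Bhandari and Russo (2024), a problem with a bad local optimum, so that the PAE vanishes. We know of no earlier report that the theorem fails.

Our second contribution is a short proof of a corrected theorem (Theorem 5). It departs from the original statement in two ways.

1. The PAE is supplemented by a *sign error*. Some such term is unavoidable.
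2. The factor $1\vee W$ is replaced by a factor that is no larger under a mild condition, which holds for example when $\gamma\ge1/2$ and $|\mathcal A|\beta_1\ge3(1-\gamma)$. Under that condition, the sign error is the only addition to the original bound (Corollary 6).

Without that condition, we also recover the original form of the bound, plus the sign error, at the cost of a factor $3$ on the model error and a shift of one index in the hypotheses (Proposition 7).

The argument of AGF imports a smoothness lemma, a rate for the gradient mapping (Beck, 2017), and a result converting that rate into stationarity. It then transfers stationarity from the model to the environment. Our proof of Theorem 5 needs none of the last three steps, and we prove smoothness directly.

The optimization tools are not new. Combining the optimality condition of a step with a bound on the gradient error is standard for inexact proximal methods (Schmidt et al., 2011; Driggs et al., 2019). Comparing the step with a short move towards a comparator appears in Nesterov (2013), Zhang et al. (2020), and Fatkhullin et al. (2024). The closest analysis we know with biased gradients is that of Wolf et al. (2026, Theorem D.3), which assumes hidden convexity.

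## 2 Background on Model-Based Policy Gradient

Consider a Markov decision process (MDP) with state space $\mathcal X$, finite action space $\mathcal A$, and discount factor $0\le\gamma<1$. The policy class is $\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is closed and convex. All action-value functions of the class satisfy $|Q^{\pi_\theta}|\le Q_{\max}$. Unless marked otherwise, $\|\cdot\|$ is the Euclidean norm for vectors, the supremum norm for functions, and the induced norm for operators. A vector $w$ is *feasible at* $\theta$ if $\theta+w\in\Theta$.

**Assumption A1.** For all $\theta,\theta'\in\Theta$ and all $(x,a)$,
$$|\pi_{\theta'}(a|x)-\pi_\theta(a|x)|\le\beta_1\|\theta'-\theta\|,\qquad \|\nabla\pi_{\theta'}(a|x)-\nabla\pi_\theta(a|x)\|\le\beta_2\|\theta'-\theta\|.$$

As in AGF, the step-size is $1/\beta$, where
$$\beta=Q_{\max}\left[\frac{2\gamma\beta_1^2|\mathcal A|^2}{(1-\gamma)^2}+\frac{\beta_2|\mathcal A|}{1-\gamma}\right]>0.$$
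For a run of $T$ steps, we write $\tau=\sqrt{Q_{\max}\beta/T}$.

Let $P_\pi$ be the state transition operator of $\pi$, and let $G_\pi=\sum_{k\ge0}\gamma^kP_\pi^k=(I-\gamma P_\pi)^{-1}$. Then $\|G_\pi\|\le1/(1-\gamma)$. The discounted state distribution from an initial distribution $\nu$ is $\nu_\gamma^\pi=(1-\gamma)\nu G_\pi$. For two transition operators $P,P'$ with resolvents $G,G'$, multiplying out gives
$$G'-G=\gamma G'(P'-P)G.\tag{1}$$
The Bellman equations give $V^{\pi'}-V^\pi=\sum_a(\pi'-\pi)Q^\pi+\gamma P_{\pi'}(V^{\pi'}-V^\pi)$. Solving this equation yields the performance difference identity of Kakade and Langford (2002):
$$V^{\pi'}-V^\pi=G_{\pi'}\sum_a\big(\pi'(a|\cdot)-\pi(a|\cdot)\big)Q^\pi(\cdot,a).\tag{2}$$

Write $J_\nu(\theta)=\int V^{\pi_\theta}\,d\nu$, and define
$$h_{\theta,w}(x)=\sum_a w^\top\nabla\pi_\theta(a|x)\,Q^{\pi_\theta}(x,a).$$
The true policy gradient (PG) and the model-based PG are given by
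$$w^\top\nabla J_\mu(\theta)=\int G_{\pi_\theta}h_{\theta,w}\,d\mu,\qquad w^\top\nabla\hat J_\mu(\theta)=\int\hat G_{\pi_\theta}h_{\theta,w}\,d\mu,\tag{3}$$
where $\hat G$ is the resolvent of the learned model. The first formula is the PG theorem (Sutton et al., 2000). The second is the definition used by AGF. Appendix A derives the first formula and shows that $\nabla J_\mu$ is $\beta$-Lipschitz.

The algorithm is
$$\theta_{t+1}=\mathrm{Proj}_\Theta\big[\theta_t+g_t/\beta\big],\tag{4}$$
with $g_t=\nabla\hat J_\mu(\theta_t)$ in the case of MBPG.

If $\Theta$ has empty interior, we replace all gradients, and the vectors $g_t$, by their orthogonal projections onto $E=\mathrm{span}(\Theta-\Theta)$. This changes neither the iterates nor inner products with feasible vectors, and it cannot increase a gradient error. With this convention, Assumption A1 gives $\|\nabla\pi_\theta(a|x)\|\le\beta_1$ on the relative interior of $\Theta$, and hence on $\Theta$ by continuity.

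Performance is evaluated from a distribution $\rho$. Let $\bar\pi$ be the best policy in the class for $\rho$, and set
$$\mathrm{Gap}(\theta)=\int(V^{\bar\pi}-V^{\pi_\theta})\,d\rho,\qquad\bar\rho=\rho_\gamma^{\bar\pi},\qquad C=\left\|\frac{d\bar\rho}{d\mu}\right\|_\infty.$$
We assume $C<\infty$, and note that $C\ge1$. The advantage of $\bar\pi$ and the PAE are
$$\bar A_\theta(x)=\sum_a\big(\bar\pi(a|x)-\pi_\theta(a|x)\big)Q^{\pi_\theta}(x,a),\qquad L_{\rm PAE}(\theta,w)=\int|\bar A_\theta-h_{\theta,w}|\,d\bar\rho.$$
Let $w^*(\theta)$ minimize $L_{\rm PAE}(\theta,\cdot)$ over feasible vectors. The result in question is the following.

**Claim (AGF Theorem 4).** *Let $W=\sup_\theta\|w^*(\theta)\|<\infty$. Suppose that for $t=0,\dots,T-1$ the MBPG iterates satisfy*
$$L_{\rm PAE}(\theta_t,w^*(\theta_t))\le\varepsilon_{\rm PAE},\qquad\|\nabla\hat J_\mu(\theta_t)-\nabla J_\mu(\theta_t)\|\le\varepsilon_{\rm model}.$$
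*Then*
$$\frac1T\sum_{t=1}^T\mathrm{Gap}(\theta_t)\le\frac1{1-\gamma}\Big[\varepsilon_{\rm PAE}+C(1\vee W)\big(4\tau+\varepsilon_{\rm model}\big)\Big].\tag{5}$$

## 3 Sign-Aware Policy Approximation Error

We first show that the PAE alone does not control the loss, and then derive a quantity that does.

**Theorem 1.** *There is an MDP with two states and two actions, with $\rho=\mu$ uniform and an exponential-family policy class, in which the hypotheses of the Claim hold with $\varepsilon_{\rm PAE}=\varepsilon_{\rm model}=0$, while $\mathrm{Gap}(\theta_t)=4/25$ for every $t$. In particular, (5) fails for large $T$.*

*Proof.* Let $\mathcal X=\mathcal A=\{0,1\}$ and $\gamma=1/2$. Action $a$ leads to state $a$, and the reward is $\mathbb I\{x=a\}$. The model is exact, so $\varepsilon_{\rm model}=0$. In both states, the policy chooses action $1$ with probability $p=e^\theta/(1+e^\theta)$. Take
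$$\Theta=[\ln(2/3),\ln4],\qquad\theta_0=\ln(2/3).$$
Thus $p$ ranges over $[2/5,4/5]$ and starts at $2/5$.

The expected reward is $1/2$ at time $0$, and $p^2+(1-p)^2$ at every later time. Since $\sum_{k\ge1}\gamma^k=1$,
$$J_\mu(\theta)=1+2\left(p-\tfrac12\right)^2.$$
The best policy has $p=4/5$, so $\mathrm{Gap}(\theta_0)=2(9/100-1/100)=4/25$. The derivative of $J_\mu$ is negative at $\theta_0$, the left endpoint of $\Theta$. Hence $\theta_t=\theta_0$ for all $t$, whatever the step-size.

Let $D(x)=Q^{\pi_{\theta_0}}(x,1)-Q^{\pi_{\theta_0}}(x,0)$. Since $dp/d\theta=p(1-p)=6/25$ at $\theta_0$,
$$\bar A_{\theta_0}=\tfrac25D,\qquad h_{\theta_0,w}=\tfrac6{25}wD.$$
These functions coincide for $w=5/3$, which is feasible because $5/3<\ln6$. Therefore $\varepsilon_{\rm PAE}=0$.

Finally, $C\le2$ and $W\le\ln6<2$. We may take $Q_{\max}=2$ and $\beta_1=\beta_2=1$, which gives $\beta=40$. The right side of (5) is then at most $32\sqrt{80/T}$. This is less than $4/25$ for $T\ge10^7$. ∎

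Changing the constants in (5) cannot help, since its right side would still tend to zero. The example also refutes AGF Theorem 3, because $\theta_0$ is exactly stationary. Taking the critic to be exact, it refutes AGF Corollary 5 and Theorem 6 as well.

The faulty step is in the proof of AGF Theorem 3, which bounds $\int h\,d\bar\rho$ by a positive multiple of $\int h\,d\mu_\gamma^{\pi_\theta}$ for $h=h_{\theta,w^*}$. This is valid when $h\ge0$, but not in general. In our example, $h(1)=9/25$ and $h(0)=-11/25$. The two distributions give state $1$ the masses $13/20$ and $9/20$, so the two integrals are $2/25$ and $-2/25$.

To account for the sign, define
$$m_\theta=\frac{C}{1-\gamma}\,\mu_\gamma^{\pi_\theta}-\bar\rho.$$
This is a nonnegative measure, because $\bar\rho\le C\mu$ and $(1-\gamma)\mu\le\mu_\gamma^{\pi_\theta}$. Write $z_+=z\vee0$ and $z_-=(-z)\vee0$.

**Definition 1.** The *sign error* and the *sign-aware approximation error* are
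$$L_{\rm sign}(\theta,w)=\int(h_{\theta,w})_-\,dm_\theta,\qquad L_+(\theta,w)=\int(\bar A_\theta-h_{\theta,w})_+\,d\bar\rho+L_{\rm sign}(\theta,w).$$

Clearly $L_+\le L_{\rm PAE}+L_{\rm sign}$, and $L_{\rm sign}=0$ whenever $h_{\theta,w}\ge0$.

**Lemma 2.** *For every $\theta\in\Theta$ and every feasible $w$,*
$$(1-\gamma)\,\mathrm{Gap}(\theta)\le L_+(\theta,w)+C\,w^\top\nabla J_\mu(\theta).$$

*Proof.* By (2), (3), and the definition of $m_\theta$,
$$(1-\gamma)\,\mathrm{Gap}(\theta)=\int\bar A_\theta\,d\bar\rho=\int(\bar A_\theta-h_{\theta,w})\,d\bar\rho-\int h_{\theta,w}\,dm_\theta+C\,w^\top\nabla J_\mu(\theta).$$
The first two terms on the right sum to at most $L_+(\theta,w)$. ∎

Lemma 2 is a parameter-space form of variational gradient dominance (see Sherman et al., 2025).

The error $L_+$ keeps the features that motivated the PAE: it refers to the best policy in the class, and it weights policy differences by action values. It vanishes at $w=0$ if the reward is constant or the class contains a single policy. Moreover, both of its integrands are at most $((\bar A_\theta)_+-h_{\theta,w})_+$, so
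$$L_+(\theta,w)\le\frac C{1-\gamma}\int\big((\bar A_\theta)_+-h_{\theta,w}\big)_+\,d\mu_\gamma^{\pi_\theta}.\tag{6}$$
For the direct tabular parameterization, let $w$ equal $\bar\pi-\pi_\theta$ in the states where $\bar A_\theta>0$, and zero elsewhere. This vector is feasible and makes (6) zero.

## 4 Theoretical Analysis of MBPG

Section 4.1 gives a brief proof of the PG error bound of AGF, which the counterexample does not affect. Section 4.2 analyzes one step of (4). Section 4.3 proves the corrected guarantee, and Section 4.4 allows critic error.

### 4.1 Policy Gradient Error

In this subsection, gradients are taken in all of $\mathbb R^d$.

**Proposition 3.** *Let $\pi(a|x)=\pi_\theta(a|x)\propto\exp(\phi(a|x)^\top\theta)$, and suppose that $\|\phi(a|x)\|_p\le B_p$ for all $(x,a)$, where $p\in\{2,\infty\}$. Then*
$$\|\nabla J_\rho(\theta)-\nabla\hat J_\rho(\theta)\|_p\le\frac{\gamma Q_{\max}B_p}{(1-\gamma)^2}\int\|P_\pi(\cdot|x)-\hat P_\pi(\cdot|x)\|_1\,d\rho_\gamma^\pi(x).$$

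*Proof.* Let $w$ lie in the unit ball of the dual norm. The value $h_{\theta,w}(x)$ is the covariance of $w^\top\phi(A|x)$ and $Q^\pi(x,A)$ for $A\sim\pi(\cdot|x)$. Hence $\|h_{\theta,w}\|\le B_pQ_{\max}$. By (1) and (3),
$$w^\top(\nabla J_\rho-\nabla\hat J_\rho)=\frac\gamma{1-\gamma}\int(P_\pi-\hat P_\pi)\,\hat G_\pi h_{\theta,w}\,d\rho_\gamma^\pi.$$
Use $\|\hat G_\pi h_{\theta,w}\|\le B_pQ_{\max}/(1-\gamma)$ and take the supremum over $w$. ∎

The proof also applies to continuous actions. The integrand is nonnegative, so we may bound it by its supremum or change the measure. These two choices give the two cases of AGF Theorem 2.

### 4.2 Convergence of Model-Based PG

We treat $g_t$ as an inexact gradient of the true performance. We therefore never need $\nabla\hat J_\mu$ to be the gradient of a function, and the model may change at every iteration.

Write $J=J_\mu$, $d_t=\theta_{t+1}-\theta_t$, and $e_t=g_t-\nabla J(\theta_t)$. We use two facts. The first is the optimality condition of the projection, and the second is smoothness (Lemma 8):
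$$(g_t-\beta d_t)^\top(u-d_t)\le0\quad\text{for all $u$ feasible at $\theta_t$},\tag{7}$$
$$d_t^\top\nabla J(\theta_t)\le J(\theta_{t+1})-J(\theta_t)+\tfrac\beta2\|d_t\|^2.\tag{8}$$

**Lemma 4.** *For every $u$ feasible at $\theta_t$,*
$$u^\top\nabla J(\theta_t)\le J(\theta_{t+1})-J(\theta_t)+\frac\beta2\|u\|^2+\frac{\|e_t\|^2}{2\beta}.$$

*Proof.* By (7) and Young's inequality,
$$\begin{aligned}(u-d_t)^\top\nabla J(\theta_t)&\le\beta d_t^\top(u-d_t)-e_t^\top(u-d_t)\\&\le\beta d_t^\top(u-d_t)+\frac\beta2\|u-d_t\|^2+\frac{\|e_t\|^2}{2\beta}\\&=\frac\beta2\big(\|u\|^2-\|d_t\|^2\big)+\frac{\|e_t\|^2}{2\beta}.\end{aligned}$$
Add (8). ∎

### 4.3 Exact Critic

We can now prove the corrected guarantee.

**Theorem 5.** *Run (4) with arbitrary vectors $g_t$. Suppose that for $t=0,\dots,T-1$ we have $\|e_t\|\le\varepsilon$, and that some $w_t$ feasible at $\theta_t$ satisfies $\|w_t\|\le W$ and $L_+(\theta_t,w_t)\le\varepsilon_+$. Let*
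$$\lambda=\varepsilon+2\tau,\qquad R=W\vee(\lambda/\beta).$$
*Then*
$$\frac1T\sum_{t=1}^T\mathrm{Gap}(\theta_t)\le\frac1{1-\gamma}\Big[\varepsilon_++CR\,(3\tau+\varepsilon)\Big].$$

*Proof.* Let $s=\lambda/(\beta R)\in(0,1]$. By convexity, $u=sw_t$ is feasible at $\theta_t$, and $\|u\|\le\lambda/\beta$. Average Lemma 4 over $t=0,\dots,T-1$. The values of $J$ telescope to at most $2Q_{\max}/T=2\tau^2/\beta$, so
$$\frac sT\sum_{t=0}^{T-1}w_t^\top\nabla J(\theta_t)\le\frac{4\tau^2+\lambda^2+\varepsilon^2}{2\beta}\le\frac{\lambda^2}\beta=sR\lambda.$$
Lemma 2 now gives
$$\frac1T\sum_{t=0}^{T-1}\mathrm{Gap}(\theta_t)\le\frac{\varepsilon_++CR\lambda}{1-\gamma}.$$
Shifting the range to $t=1,\dots,T$ adds
$$\frac{J_\rho(\theta_0)-J_\rho(\theta_T)}T\le\frac{2\tau^2}\beta\le R\tau.$$
Since $C/(1-\gamma)\ge1$ and $\lambda+\tau=3\tau+\varepsilon$, the result follows. ∎

Choosing $w_t=w^*(\theta_t)$ gives a direct comparison with the Claim.

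**Corollary 6.** *Assume the hypotheses of the Claim, and let $L_{\rm sign}(\theta_t,w^*(\theta_t))\le\varepsilon_{\rm sign}$ for $t=0,\dots,T-1$. Suppose that either*

*(i) $\varepsilon_{\rm model}+2\tau\le\beta(1\vee W)$, or*

*(ii) $\gamma\ge1/2$ and $|\mathcal A|\beta_1\ge3(1-\gamma)$.*

*Then*
$$\frac1T\sum_{t=1}^T\mathrm{Gap}(\theta_t)\le\frac1{1-\gamma}\Big[\varepsilon_{\rm PAE}+\varepsilon_{\rm sign}+C(1\vee W)\big(3\tau+\varepsilon_{\rm model}\big)\Big].$$

*Proof.* Apply Theorem 5 with $\varepsilon_+=\varepsilon_{\rm PAE}+\varepsilon_{\rm sign}$. Under (i), the choice $\varepsilon=\varepsilon_{\rm model}$ gives $R\le1\vee W$.

Under (ii), let $K=|\mathcal A|\beta_1$, so that $\|h_{\theta,w}\|\le KQ_{\max}\|w\|$. The $k=0$ terms of $G$ and $\hat G$ agree, so $\|G-\hat G\|\le2\gamma/(1-\gamma)$. By (3), we may take
$$\varepsilon=\min\left\{\varepsilon_{\rm model},\ \frac{2\gamma KQ_{\max}}{1-\gamma}\right\}.$$
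Since $\beta\ge2\gamma K^2Q_{\max}/(1-\gamma)^2$ and $2\gamma T\ge1$,
$$\frac\varepsilon\beta\le\frac{1-\gamma}K,\qquad\frac{2\tau}\beta=2\sqrt{\frac{Q_{\max}}{\beta T}}\le\frac{2(1-\gamma)}K.$$
Thus $\lambda/\beta\le1$, and again $R\le1\vee W$. ∎

Under either condition, the original bound (5) therefore holds whenever $h_{\theta_t,w^*(\theta_t)}\ge0$ along the run.

The coefficient of $\varepsilon_{\rm sign}$ cannot be reduced. Take the MDP and policy class of Theorem 1, now with $\gamma=0$, $\rho=\delta_1$, and $\mu$ uniform. Then $J_\mu\equiv1/2$, so the iterates stay at $\theta_0$, where the gap is $2/5$. Here $C=2$, $m_{\theta_0}=\delta_0$, and $w^*(\theta_0)=5/3$, with $h_{\theta_0,w^*}(0)=-2/5$. Thus $\varepsilon_{\rm PAE}=\varepsilon_{\rm model}=0$ and $\varepsilon_{\rm sign}=2/5$. Condition (i) holds for large $T$, and Corollary 6 becomes an equality as $T\to\infty$.

The next result is not needed for Theorem 5. It covers the parameter values that Corollary 6 leaves out, using the usual residual argument for projected gradient methods (Nesterov, 2013).

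**Proposition 7.** *Suppose that $\|e_t\|\le\varepsilon$ for $t=0,\dots,T-1$, and that vectors $w_t$ as in Theorem 5 exist for $t=1,\dots,T$. Then*
$$\frac1T\sum_{t=1}^T\mathrm{Gap}(\theta_t)\le\frac1{1-\gamma}\Big[\varepsilon_++CW(4\tau+3\varepsilon)\Big].$$

*Proof.* Let $v_t=\beta d_t-e_t$. Inequality (7) with $u=0$, together with (8), gives
$$J(\theta_{t+1})-J(\theta_t)\ge\frac\beta2\|d_t\|^2-e_t^\top d_t=\frac{\|v_t\|^2-\|e_t\|^2}{2\beta}.$$
Hence the average of $\|v_t\|^2$ over $t=0,\dots,T-1$ is at most $\varepsilon^2+4\tau^2$. The average of $\|v_t\|$ is then at most $\varepsilon+2\tau$.

Inequality (7) with $u=d_t+w_{t+1}$ gives $w_{t+1}^\top\nabla J(\theta_t)\le w_{t+1}^\top v_t$. By Lemma 8,
$$w_{t+1}^\top\nabla J(\theta_{t+1})\le W\big(\|v_t\|+\beta\|d_t\|\big)\le W\big(2\|v_t\|+\varepsilon\big).$$
Average over $t$ and apply Lemma 2. ∎

### 4.4 Inexact Critic

Theorem 5 and Proposition 7 do not depend on how $g_t$ is computed. Suppose that the policy is as in Proposition 3, and that both formulas in (3) are evaluated with a critic $\hat Q$ in place of $Q^{\pi_\theta}$. Let $g_t$ be the resulting model-based vector. Assume that the two resulting vectors differ by at most $\varepsilon_{\rm model}$, and that $\hat Q-Q^{\pi_\theta}$ has $L^2$-norm at most $\varepsilon_{\rm critic}$ under $X\sim\mu_\gamma^{\pi_\theta}$, $A\sim\pi_\theta(\cdot|X)$.

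The covariance formula for $h_{\theta,w}$ and the Cauchy–Schwarz inequality show that using the critic moves the first vector in (3) by at most $B_2\varepsilon_{\rm critic}/(1-\gamma)$. Both results therefore apply with
$$\varepsilon=\varepsilon_{\rm model}+\frac{B_2\,\varepsilon_{\rm critic}}{1-\gamma}.$$
The step-size remains that of Section 2, and the critic need not vary smoothly with $\theta$.

## 5 Discussion and Future Work

The guarantee of AGF omits a term that measures the harm done in individual states by a direction that helps on average. The omission concerns the policy class. The model still enters the corrected bound only through its PG error, so the motivation for policy-aware model learning is unaffected.

We have not determined whether the factor $3$ on $\varepsilon$ in Proposition 7 can be lowered to $1$ outside the conditions of Corollary 6. It would also be useful to identify restricted policy classes for which $L_+$ is small.

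## Appendix A. Theoretical Background and Proofs

The constant in the next lemma is that of Agarwal et al. (2019), as rescaled by AGF. We derive it from (1) and (2).

**Lemma 8.** *Under Assumption A1, the first formula in (3) holds, and $\nabla J_\mu$ is $\beta$-Lipschitz on $\Theta$. Consequently, for every $d$ feasible at $\theta$,*
$$J_\mu(\theta+d)\ge J_\mu(\theta)+d^\top\nabla J_\mu(\theta)-\tfrac\beta2\|d\|^2.$$

*Proof.* Let $K=|\mathcal A|\beta_1$ and $\delta=\|\theta'-\theta\|$. Primes mark quantities evaluated at $\theta'$. Since $\sum_a|\pi'(a|x)-\pi(a|x)|\le K\delta$, we have $\|P'-P\|\le K\delta$. By (2),
$$\|Q'-Q\|\le\gamma\|V'-V\|\le\frac{\gamma KQ_{\max}}{1-\gamma}\,\delta.$$

For feasible $w$, put $\theta'=\theta+sw$ in (2), divide by $s$, and let $s\downarrow0$. The difference quotients of the policy converge uniformly in $(x,a)$ by Assumption A1, and $G'\to G$ by (1). Hence the difference quotients of $V^{\pi_\theta}$ converge uniformly to $Gh_{\theta,w}$. This proves the first formula in (3).

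Now let $w\in E$ be a unit vector, and write $h=h_{\theta,w}$ and $h'=h_{\theta',w}$. Then
$$\|h\|\le KQ_{\max},\qquad\|h'-h\|\le|\mathcal A|\beta_2Q_{\max}\delta+K\|Q'-Q\|.$$
By (1), $G'h'-Gh=G'\big[h'-h+\gamma(P'-P)Gh\big]$. Therefore
$$\|G'h'-Gh\|\le\frac1{1-\gamma}\left[|\mathcal A|\beta_2Q_{\max}+\frac{2\gamma K^2Q_{\max}}{1-\gamma}\right]\delta=\beta\delta.$$
Integrating against $\mu$ and maximizing over $w$ proves the Lipschitz bound. Integrating the derivative along the segment from $\theta$ to $\theta+d$ gives the final inequality. ∎
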